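# Sample Complexity of Directed Information for High-Dimensional Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several estimators of directed information are known to be consistent for dependent data, but consistency does not tell how long a trajectory must be when the dimension is large. We answer this question for centered stationary Gaussian processes with $d$-dimensional components, a spectral density bounded below, and exponentially decaying autocovariances. The constants in these conditions are independent of $d$, and no sparsity is assumed. For large $d$, we prove that the number of samples necessary and sufficient to estimate the directed information rate with worst-case root-mean-square error $\epsilon\le 1$ is of order
$$\frac{d\log d}{\log(1+\epsilon^2\log d)}.$$
At fixed accuracy this is $d\log d/\log\log d$. The lower bound applies to every estimator, even if the maximum Markov order of the source is promised to be finite. If the observed processes are known to be jointly first-order Markov, the answer drops to $d/\epsilon^2$, although their marginals may have infinite memory. The optimal estimator damps long lags by a complex factor and removes the damping by analytic continuation. The lower bound hides narrow spectral peaks in random directions.

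**Keywords:** directed information; Granger causality; Markov source; high-dimensional time series; minimax risk

## 1. Introduction

Directed information measures the causal influence of one random process on another. It was developed for channels with feedback [2,3], and for Gaussian processes it corresponds to the Granger–Geweke measures used in econometrics and neuroscience [4,5]. In applications, the directed information rate (DIR) has to be estimated from one trajectory, often of high-dimensional vectors.

For finite alphabets, universal and plug-in estimators are analyzed in [6,7]. For continuous data, Molavipour, Ghourchian, Bassi, and Skoglund [1] study the consistency of a neural estimator of conditional mutual information (CMI) for mixing Markov sources, and test it on Gaussian autoregressions. They obtain the DIR from a single CMI term by assuming a finite, known *maximum Markov order*. They note that this order may be unavailable, and they leave high-dimensional dependent data as a future direction. Recurrent networks [8] avoid a fixed window, again with an asymptotic guarantee. These works raise a basic question: how many samples do dimension and memory cost, whichever estimator is used?

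To our knowledge, this question has been open even for Gaussian sources. The sampling distribution of Granger causality estimators is studied in fixed dimension in [9]. Zheng and Lamperski [10] prove non-asymptotic bounds for the causally conditioned DIR, of order $n^{-1/2}\log n$ in fixed dimension. High-dimensional methods such as [11] rely on sparsity. For independent samples, much more is known about log-determinants [12], spectral moments [13], and general smooth functionals [14–16]. The DIR, however, depends on infinitely many covariance matrices, and errors at different lags interact.

In this paper, we determine the sample complexity for Gaussian sources with a non-degenerate spectrum and exponentially fading memory (Assumption 1). For $n\ge Cd$, the minimax root-mean-square error is
$$\sqrt{d/n}\;\cdot d^{\,\Theta(d/n)}$$
up to constant factors. The second factor is the cost of memory, and it disappears for jointly first-order Markov sources. At fixed accuracy, a Markov source therefore needs order $d$ samples and a general source needs order $d\log d/\log\log d$. The latter is *smaller* than the dimension of the window needed to approximate the DIR by one CMI term. Our estimators use Gaussianity and are not neural. The lower bounds cover all estimators, including neural ones.

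Several ingredients have precedents. Our weighted batches are a randomized form of the unbiased Taylor expansions in [13,15,16], and complex randomization was used to remove bias by Stefanski [17]. Our extrapolation step is similar in spirit to the smoothed Good–Toulmin estimator [18]. The lower bound combines moment matching and a constrained risk inequality [19,20] with likelihood ratios for spiked covariances, as studied in [21].

Section 2 introduces the notation and the model. Section 3 describes the estimators and states the results, whose proofs are in the appendices. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $X^i=(X_1,\dots,X_i)$. Logarithms are natural, and $\mathrm i$ is the imaginary unit. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{Re}M=(M+M^*)/2$.

A *symbol* is a continuous $2\pi$-periodic function $s(\omega)$ whose values are complex square matrices. Its Fourier coefficients are $s_j$, so that $s\sim\sum_j s_je^{\mathrm ij\omega}$. The sign $\int$ without a measure denotes the mean over $\omega$. We use the norms
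$$\|s\|_\infty=\sup_\omega\|s(\omega)\|,\qquad \|s\|_2^2=\int\operatorname{tr}(s^*s),\qquad \|s\|_4^4=\int\operatorname{tr}\big((s^*s)^2\big).$$
A symbol is *accretive* if $\operatorname{Re}s(\omega)\succ0$ for all $\omega$. The derivative of a functional $G$ at $s$ in the direction $e$ is $DG(s)[e]$.

Unless stated otherwise, the positive constants $c,C$ and the constants implicit in $\asymp$ depend only on the parameters $\kappa,\rho$ below. They may change from line to line.

### 2.2. Information Measures and Source Models

Let $U_t=(X_t,Y_t,Z_t)$ with $X_t,Y_t,Z_t\in\mathbb R^d$. As in [1], the causally conditioned DIR is
$$\mathcal I:=I(\mathbf X\to\mathbf Y\,\|\,\mathbf Z)=\lim_{n\to\infty}\frac1n\sum_{i=1}^n I(X^i;Y_i\mid Y^{i-1},Z^i).\tag{1}$$
Fix $\kappa\ge4$ and $\rho\in(0,1)$ throughout.

**Assumption 1.** *The process $\mathbf U$ is centered, stationary, and Gaussian. Its autocovariances $\Gamma_j=\mathbb E[U_0U_j^\top]$ and spectral density $S(\omega)=\sum_j\Gamma_je^{\mathrm ij\omega}$ satisfy*
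$$\|\Gamma_j\|\le\kappa\rho^{|j|},\qquad S(\omega)\succeq\kappa^{-1}I\qquad\text{for all }j,\omega.$$

Let $\mathcal P_d$ be the class of these sources. We also consider two subclasses:

- $\mathcal P_d^{\rm M}$ consists of the sources for which $\mathbf U$ is first-order Markov. Nothing is required of its subprocesses.
- $\mathcal P_d^{\rm fin}$ consists of the sources with finite maximum Markov order in the sense of [1]. That is, every subset of $\{\mathbf X,\mathbf Y,\mathbf Z\}$ is jointly Markov of some finite order.

The minimax risk and the sample complexity of a class $\mathcal P$ are
$$R_n(\mathcal P)=\inf_{\hat{\mathcal I}}\sup_{P\in\mathcal P}\Big(\mathbb E_P\big|\hat{\mathcal I}(U^n)-\mathcal I\big|^2\Big)^{1/2},\qquad n^*(\mathcal P,\epsilon)=\min\{n\ge1:R_n(\mathcal P)\le\epsilon\}.$$
The error is measured in nats and is not divided by $d$.

### 2.3. The Rate as a Function of the Spectrum

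Our estimators evaluate the DIR at complex symbols, so we first extend its definition. Let $\Pi$ be the projection onto the frequencies $j\ge1$. On square-integrable matrix functions with only these frequencies, define $T_sy=\Pi(sy)$. If $\operatorname{Re}s\succeq aI$ with $a>0$, then $\|T_s^{-1}\|\le1/a$ by the Lax–Milgram lemma. Put
$$x_s=I-T_s^{-1}\Pi s,\qquad \Sigma(s)=\int s\,x_s.\tag{2}$$
For $s=S$, the identity $\Pi(sx_s)=0$ is the system of normal equations of linear prediction. Hence $\Sigma(S)$ is the covariance of $U_0$ given its entire past.

**Definition 1.** *For an accretive symbol $s$ of size $3d$, let*
$$F(s)=\tfrac12\Big[\operatorname{ld}\Sigma(s_{[YZ]})-\operatorname{ld}\Sigma(s_{[YZ]})_{[Z]}-\operatorname{ld}\Sigma(s)+\operatorname{ld}\Sigma(s)_{[XZ]}\Big].\tag{3}$$
*A bracketed subscript selects a principal submatrix, and $\operatorname{ld}$ is the trace of the principal matrix logarithm.*

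Each summand in (1) equals $h(Y_i|Y^{i-1},Z^i)-h(Y_i|X^i,Y^{i-1},Z^i)$. Prediction error covariances converge as the past grows, so the Gaussian entropy formula gives $\mathcal I=F(S)$.

## 3. Main Results

We first construct the estimators. We then bound their errors and show that the bounds are optimal.

### 3.1. Batch Construction

Let $\ell=\lfloor\sqrt n\rfloor$ and $N=\lfloor n/(3\ell)\rfloor$, and choose a maximal lag $1\le L\le\ell$. For $b=1,\dots,N$ and $0\le j\le L$, define
$$\hat\Gamma^{(b)}_j=\frac1\ell\sum_{t=3(b-1)\ell+1}^{3(b-1)\ell+\ell}U_tU_{t+j}^\top,\qquad \hat\Gamma^{(b)}_{-j}=\big(\hat\Gamma^{(b)}_j\big)^\top.$$
Samples used by different batches are more than $\ell$ steps apart.

Each batch receives an independent weight $w_b=2e^{\mathrm i\vartheta_b}$, where $\vartheta_b$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi)$. Then $\mathbb Ew_b=1$ and $\mathbb Ew_b^k=0$ for $k\ge2$. Thus every function $f$ holomorphic near the disc $|z|\le2$ satisfies
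$$\mathbb Ef(w_b)=f(0)+f'(0).\tag{4}$$

**Definition 2** (Damped spectrum). *For a complex damping factor $r$, let*
$$\hat S_{r,w}(\omega)=\frac1N\sum_{b=1}^Nw_b\sum_{|j|\le L}r^{|j|}\hat\Gamma_j^{(b)}e^{\mathrm ij\omega}.$$
*The population counterpart is $S_r(\omega)=\sum_jr^{|j|}\Gamma_je^{\mathrm ij\omega}$. Its truncation to $|j|\le L$ is denoted by $S_{r,L}$.*

### 3.2. Estimation of the Rate

For a functional $G$, let $[G](s)=G(s)$ if this value is defined and has modulus at most $n$, and let $[G](s)=0$ otherwise. The symbols $\mathbb E_w$ and $\mathbb E_r$ denote averages over the auxiliary randomness only.

For a Markov source, lags $0$ and $\pm1$ determine the spectrum through the map
$$\mathcal M(s)=(I-e^{\mathrm i\omega}s_1s_0^{-1})^{-1}s_0+s_0(I-e^{-\mathrm i\omega}s_0^{-1}s_{-1})^{-1}-s_0.$$
In this case we take $L=1$ and use
$$\hat{\mathcal I}^{\rm M}=\operatorname{Re}\,\mathbb E_w\,[F\circ\mathcal M](\hat S_{1,w}).\tag{5}$$

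For a general source, we take
$$\delta=C_1d/n,\qquad L=\lceil C_2\log n\rceil,\qquad r=e^{-\delta+\mathrm i\varphi},\tag{6}$$
where $\varphi$ is a centered Cauchy variable with scale $\delta$, independent of the weights. The constants $C_1,C_2$ depend on $\kappa,\rho$ and are specified in Appendix E. The estimator is
$$\hat{\mathcal I}=\operatorname{Re}\,\mathbb E_r\mathbb E_w\Big\{r^{-L}\,[F](\hat S_{r,w})\Big\}.\tag{7}$$
Damping leaves about $n/d$ effective lags, which is as many as the data can resolve in operator norm. The weights remove the bias due to the nonlinearity of $F$. The factor $r^{-L}$ undoes the damping on average.

### 3.3. Error Analysis

#### 3.3.1. Regularity of the Rate

The first result shows that $F$ is regular on a neighborhood whose radius is independent of the dimension and of the number of lags.

**Proposition 1.**

*(a) The functional $F$ is holomorphic on the accretive symbols, and $F(\zeta s)=F(s)$ for $\zeta>0$. If $\operatorname{Re}s\succeq aI$ with $a>0$ and $\|s\|_\infty\le a'$, then $|F(s)|\le C(a,a')\,d$.*

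*(b) There is $\varepsilon_0=\varepsilon_0(\kappa,\rho)\in(0,1/(2\kappa))$ with the following property. Let $\beta$ be a symbol with $\operatorname{Re}\beta\succeq\kappa^{-1}I$ and $\|\beta_j\|\le\kappa\rho^{|j|}$. If $\|s-\beta\|_\infty<\varepsilon_0$, then*
$$|DF(s)[e]|\le C\sqrt d\,\|e\|_2\qquad\text{for every symbol }e.\tag{8}$$

**Proof.** See Appendix A. □

#### 3.3.2. Error of the Weighted Batches

**Proposition 2.** *Given $\varepsilon\in(0,1)$ and $B>0$, there are positive constants $c_*,C_*,n_*$, depending only on $\kappa,\rho,\varepsilon,B$, such that the following holds under Assumption 1. Let $n\ge\max(n_*,d)$ and $1\le L\le\ell$, and fix $|r|\le1$ with*
$$\Lambda:=\sum_{|j|\le L}|r|^{|j|}\le c_*\,n/d.$$
*Let $G$ be a measurable functional on symbols of degree at most $L$, with $|G|\le n$. Suppose that on the ball $\|s-S_{r,L}\|_\infty<\varepsilon$ it is holomorphic and satisfies $|DG(s)[e]|\le B\sqrt d\|e\|_2$. Suppose also that $G(\zeta S_{r,L})=G(S_{r,L})$ for real $\zeta$ near $1$. Then*
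$$\Big(\mathbb E\big|\mathbb E_wG(\hat S_{r,w})-G(S_{r,L})\big|^2\Big)^{1/2}\le C_*\sqrt{d/n}.$$

**Proof.** See Appendix B. □

#### 3.3.3. Error of the Extrapolation

**Proposition 3.** *Under Assumption 1, every $S_r$ with $|r|\le1$ satisfies the conditions on $\beta$ in Proposition 1(b). Moreover, there is $r_0=r_0(\kappa,\rho)\in(1,1/\rho)$ such that, for all $\delta>0$ and integers $L\ge1$, the random factor $r=e^{-\delta+\mathrm i\varphi}$ satisfies*
$$\big|\mathbb E_r\{r^{-L}F(S_r)\}-\mathcal I\big|\le Cd\,r_0^{-L}.$$

**Proof.** See Appendix C. □

The extrapolation multiplies the statistical error by $|r|^{-L}=e^{\delta L}$. The next result shows that a loss of this form is unavoidable.

#### 3.3.4. Lower Bounds

**Proposition 4.**

*(a) For all $n,d\ge1$, the minimax risk over the i.i.d. sources in $\mathcal P_d$ is at least $c\sqrt{d/n}$.*

*(b) For all $n\ge d\ge1$, we have $R_n(\mathcal P_d^{\rm fin})\ge c\sqrt{d/n}\;d^{\,cd/n}$.*

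**Proof.** See Appendix D. □

#### 3.3.5. The Overall Sample Complexity

**Theorem 1** (Markov sources). *For all $d\ge1$ and $n\ge Cd$,*
$$R_n(\mathcal P_d^{\rm M})\asymp\sqrt{d/n},$$
*and the estimator (5) attains this rate.*

**Theorem 2** (Sources with fading memory). *For all $d\ge1$ and $n\ge Cd$,*
$$c\sqrt{\frac dn}\;d^{\,cd/n}\ \le\ R_n(\mathcal P_d^{\rm fin})\ \le\ R_n(\mathcal P_d)\ \le\ C\sqrt{\frac dn}\;d^{\,Cd/n},\tag{9}$$
*and the estimator (7) attains the upper bound.*

The constants in the two exponents of (9) differ. This difference affects the sample complexity only by a constant factor.

**Corollary 1.** *There is $d_0=d_0(\kappa,\rho)$ such that, for all $d\ge d_0$ and $0<\epsilon\le1$,*
$$n^*(\mathcal P_d^{\rm M},\epsilon)\asymp\frac d{\epsilon^2},\qquad n^*(\mathcal P_d,\epsilon)\asymp n^*(\mathcal P_d^{\rm fin},\epsilon)\asymp\frac{d\log d}{\log(1+\epsilon^2\log d)}.$$

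**Proof.** For both theorems and the corollary, see Appendix E. □

**Remark 1.** *The averages in (5) and (7) can be replaced by means over $n^3$ independent trials. A trial is bounded by $n$ in (5) and by $ne^{\delta L}$ in (7), so only the constants change.*

**Remark 2.** *The results also hold for the pairwise rate $I(\mathbf X\to\mathbf Y)$. For the upper bounds, delete the $Z$ coordinates in (3); in the Markov case, do this after applying $\mathcal M$. In the lower bounds, $\mathbf Z$ is independent of the other processes.*

## 4. Examples

### 4.1. Autoregressive Models

The model simulated in [1] has the reduced form $U_t=\Phi U_{t-1}+V_t$, with white Gaussian innovations and $d$ coordinates that evolve independently. Now let $\Phi$ be any matrix with $\|\Phi\|\le\rho$, and let the eigenvalues of $\operatorname{Cov}(V_t)$ lie between two positive constants. Assumption 1 then holds with $\kappa$ independent of $d$. The model has order $d^2$ free parameters, and $(\mathbf Y,\mathbf Z)$ need not be Markov of any order. Nevertheless, $O(d/\epsilon^2)$ samples suffice by Theorem 1.

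If unobserved components are added to the system under the same bounds, the observed process remains in $\mathcal P_d$. The upper bound of Theorem 2 then applies, whatever the number of hidden components.

### 4.2. Finite Windows

Consider approximating the DIR by $I(X^{l+1};Y_{l+1}|Y^l,Z^{l+1})$, as in [1]. Let $Y_t=X_t+W_t$, where $\mathbf W$ and $\mathbf Z$ are standard white noises, independent of each other and of $\mathbf X$. Let the coordinates of $\mathbf X$ be independent with spectrum $1+\frac14\rho^{l+1}\cos((l+1)\omega)$.

Any $l+1$ consecutive samples are independent, so the window gives $\frac d2\log2$. The true rate is
$$\frac d2\log2+\frac d2\int\log\Big(1+\tfrac18\rho^{l+1}\cos\omega\Big),$$
which differs from it by order $d\rho^{2l+2}$. Fixed accuracy over $\mathcal P_d$ thus requires $l\ge c\log d$. At the optimal sample size $n\asymp d\log d/\log\log d$, the sample covariance of such a window is singular for large $d$. The estimator (7) recovers the contribution of these lags without inverting that matrix.

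## 5. Conclusions and Future Directions

We determined, up to constants, the number of samples needed to estimate the DIR of a high-dimensional Gaussian source with a non-degenerate spectrum and exponentially fading memory. At fixed accuracy, a joint first-order Markov property saves a factor of order $\log d/\log\log d$. A promise that the maximum Markov order is finite, with no bound on it, saves at most a constant factor.

It remains open to find the best constant in the exponent of (9), and to treat polynomially decaying memory or systems with only $O(d)$ hidden states. We have not optimized the computational cost or tested the estimators numerically. It would also be interesting to apply damping and extrapolation to neural estimators for non-Gaussian data.

## Appendix A. Proof of Proposition 1

**Part (a).** The maps $s\mapsto T_s$ and $s\mapsto\Pi s$ are bounded and linear, so $x_s$ and $\Sigma(s)$ are holomorphic in $s$.

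For a vector $v$, the function $x_sv$ has mean $v$, and (2) gives $\|v\|\le\|x_sv\|_2\le(1+a'/a)\|v\|$. Since $\Pi(sx_s)=0$,
$$v^*\Sigma(s)v=\int(x_sv)^*s\,(x_sv).$$
Hence $\operatorname{Re}\Sigma(s)\succeq aI$, and (2) also gives $\|\Sigma(s)\|\le a'(1+a'/a)$. These bounds pass to principal submatrices, and the same argument applies to $s_{[YZ]}$.

The eigenvalues of all four matrices in (3) therefore lie in a fixed compact subset of the open right half-plane. This proves holomorphy and $|F|\le C(a,a')d$. Finally, $\Sigma(\zeta s)=\zeta\Sigma(s)$, and the signed dimensions in (3) add up to $2d-d-3d+2d=0$. This proves scale invariance.

**Part (b).** We bound the predictor in the norm $\|\cdot\|_4$.

**Lemma A1.** *The projection $\Pi$ is bounded for $\|\cdot\|_4$, with a constant independent of the matrix size.*

**Proof.** This is M. Riesz's classical argument, with traces. Let $u$ be a Hermitian trigonometric polynomial with mean zero, and write $2\Pi u=u+\mathrm iv$ with $v$ Hermitian. Only positive frequencies occur in $u+\mathrm iv$, so $\int\operatorname{tr}(u+\mathrm iv)^4=0$. Taking real parts and using Hölder's inequality for traces,
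$$\|v\|_4^4=\int\operatorname{tr}(4u^2v^2+2uvuv-u^4)\le6\|u\|_4^2\|v\|_4^2.$$
The general case follows by subtracting the mean, separating the Hermitian and skew-Hermitian parts, and using density. □

**Lemma A2.** *For sufficiently small $\varepsilon_0$, the conditions of Proposition 1(b) imply $\|x_s\|_4\le Cd^{1/4}$.*

**Proof.** We first show that the blocks of $T_\beta^{-1}$ decay exponentially, by the Combes–Thomas argument [22]. For complex $\eta$ with $|\eta|\le\eta_0(\kappa,\rho)$, the symbol with coefficients $e^{\eta j}\beta_j$ is within $1/(2\kappa)$ of $\beta$. Its Toeplitz operator thus has an inverse of norm at most $2\kappa$. The $(i,j)$ block of this inverse is $e^{\eta(i-j)}(T_\beta^{-1})_{ij}$. This holds for imaginary $\eta$ by unitary conjugation, and then for all $|\eta|\le\eta_0$ by analytic continuation. Hence
$$\|(T_\beta^{-1})_{ij}\|\le2\kappa e^{-\eta_0|i-j|}.$$

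Let $f$ have only positive frequencies, with $\|f\|_4<\infty$, and put $y=T_\beta^{-1}f$. Viewing Fourier coefficients as constant functions, we have $\|f_j\|_4\le\|f\|_4$. The decay bound gives $\sup_j\|y_j\|_4\le C\|f\|_4$. Moreover,
$$\beta y=f+\sum_{i\le0}e^{\mathrm ii\omega}\sum_{j\ge1}\beta_{i-j}y_j.$$
Since $\sum_{i\le0,\,j\ge1}\|\beta_{i-j}\|\le C$ and $\|\beta^{-1}\|_\infty\le\kappa$, we obtain $\|y\|_4\le C\|f\|_4$.

By Lemma A1, the operator $T_s-T_\beta$ has norm at most $C\varepsilon_0$ for $\|\cdot\|_4$. For small $\varepsilon_0$, a Neumann series shows that $T_s^{-1}$ is bounded by $C$ in this norm. The claim follows from (2) and $\|\Pi s\|_4\le Cd^{1/4}$. □

For accretive $s$ and $s'$, the normal equations give
$$\int(x_{s^*})^*s'x_{s'}=\Sigma(s'),\qquad \int(x_{s^*})^*s\,x_{s'}=\int(x_{s^*})^*s\,x_s=\Sigma(s).$$
Subtracting and letting $s'\to s$ yields $D\Sigma(s)[e]=\int(x_{s^*})^*e\,x_s$. Inverses of principal submatrices of $\Sigma(s)$ have norm at most $2\kappa$. Hence, for any index set $J$,
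$$\big|D\operatorname{ld}\Sigma(s)_{[J]}[e]\big|\le2\kappa\,\|x_{s^*}\|_4\,\|e\|_2\,\|x_s\|_4\le C\sqrt d\,\|e\|_2,$$
where Lemma A2 was applied with the base symbols $\beta$ and $\beta^*$. The same argument applies to $s_{[YZ]}$, which proves (8). □

## Appendix B. Proof of Proposition 2

In this appendix, constants may also depend on $\varepsilon$ and $B$. A quantity is *negligible* if it is at most $Cn^Ce^{-c\sqrt n}$. Write
$$s^\circ=S_{r,L},\qquad \xi_b=\sum_{|j|\le L}r^{|j|}\big(\hat\Gamma_j^{(b)}-\Gamma_j\big)e^{\mathrm ij\omega}.$$
Assumption 1 implies $\|s^\circ\|_\infty\le C$. It also implies that the covariance of any finite set of samples has eigenvalues in $[1/\kappa,C]$.

**Step 1: Decoupling.** Setting the covariances between different batches to zero changes the joint covariance by at most $Cn\rho^\ell$ in Frobenius norm. By the Gaussian divergence formula and Pinsker's inequality, the joint law changes negligibly in total variation. Since $|G|\le n$, we may assume that the batches are independent.

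**Step 2: Concentration.** We claim that for fixed complex numbers $|z_b|\le2$,
$$\mathbb P\Big(\Big\|\frac1N\sum_bz_b\xi_b\Big\|_\infty>\frac\varepsilon8\Big)\quad\text{is negligible}.\tag{A1}$$

Fix $\omega$ and real unit vectors $u,v$. Then $N^{-1}\sum_bz_b\,u^\top\xi_b(\omega)v$ is the centered version of a quadratic form $\sum_{t,t'}Q_{tt'}(u^\top U_t)(v^\top U_{t'})$ with
$$|Q_{tt'}|\le\frac Cn\,|r|^{|t-t'|}\,\mathbf 1\{|t-t'|\le L\}.$$
Thus $\|Q\|\le C\Lambda/n$ and $\|Q\|_F^2\le C\Lambda/n$.

The Hanson–Wright inequality [23] states that a centered quadratic form with real matrix $H$ in a standard Gaussian vector exceeds $x$ in modulus with probability at most $2\exp(-c\min\{x^2/\|H\|_F^2,\,x/\|H\|\})$. Applying it to the real and imaginary parts, a deviation of any fixed multiple of $\varepsilon$ has probability at most $4e^{-cn/\Lambda}$.

Up to a constant factor, the supremum over $u,v$ can be taken over nets of size $9^{3d}$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\omega$ can likewise be taken over $CL$ points. The probability in (A1) is therefore at most $CL\exp(Cd-cn/\Lambda)$. Choose $c_*$ so small that $Cd\le cn/(2\Lambda)$. Since $\Lambda\le3\sqrt n$, the claim follows.

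**Step 3: Adding one batch at a time.** Let $\bar w=N^{-1}\sum_bw_b$, and define
$$s^{(b)}=\bar ws^\circ+\frac1N\sum_{b'\le b}w_{b'}\xi_{b'},\qquad a_b=s^{(b-1)}-\frac{w_bs^\circ}N.$$
Then $s^{(N)}=\hat S_{r,w}$ and $s^{(0)}=\bar ws^\circ$. By the identity theorem, scale invariance extends to complex $\zeta$ with $|\zeta-1|\,\|s^\circ\|_\infty<\varepsilon$. Hoeffding's inequality then shows that $\mathbb E_wG(s^{(0)})-G(s^\circ)$ is negligible.

The symbol $a_b$ does not involve $w_b$ or the batches $b,\dots,N$, and
$$s^{(b-1)}=a_b+w_b\frac{s^\circ}N,\qquad s^{(b)}=a_b+w_b\frac{s^\circ+\xi_b}N.$$
Consider the events
$$\mathcal A_b=\{\|a_b-s^\circ\|_\infty\le\varepsilon/2\},\qquad \mathcal B_b=\{\|\xi_b\|_\infty\le\varepsilon N/8\}.$$
Neither depends on $w_b$. Their complements have negligible probability, by Hoeffding's inequality and by (A1) applied conditionally on the weights.

Take $n_*$ so large that $\|s^\circ\|_\infty<\varepsilon N/8$. On $\mathcal A_b\cap\mathcal B_b$, both $s^{(b-1)}$ and $s^{(b)}$ remain in the ball of holomorphy when $w_b$ is replaced by any $|z|\le2$. On this event, (4) gives
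$$\mathbb E_{w_b}\big[G(s^{(b)})-G(s^{(b-1)})\big]=\frac1N\,DG(a_b)[\xi_b].\tag{A2}$$

**Step 4: Variance.** Fix $a$ in the ball. By Parseval's identity, $DG(a)[e]=\sum_j\operatorname{tr}(G_j^\top e_j)$ for matrices with $\sum_j\|G_j\|_F^2\le B^2d$. Hence $DG(a)[\xi_b]$ is a centered Gaussian quadratic form whose matrix has squared Frobenius norm at most $Cd/\ell$. Its $L^2$ and $L^4$ norms are at most $C\sqrt{d/\ell}$.

It follows that
$$M_b=\frac1N\,\mathbb E_w\big[\mathbf 1_{\mathcal A_b}\,DG(a_b)[\xi_b]\big]$$
is a martingale difference sequence with respect to the batches, with $\mathbb E|M_b|^2\le Cd/(\ell N^2)$.

Sum (A2) over $b$, and use Hölder's inequality on the exceptional events. This shows that $\mathbb E_wG(\hat S_{r,w})-G(s^\circ)$ differs from $\sum_bM_b$ by a term with negligible $L^2$ norm. Finally,
$$\mathbb E\Big|\sum_bM_b\Big|^2\le\frac{Cd}{\ell N}\le\frac{Cd}n.\qquad\square$$

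## Appendix C. Proof of Proposition 3

The coefficient bound for $|r|\le1$ is immediate. Write $r=|r|e^{\mathrm i\phi}$. Since $S_r^*=S_{\bar r}$,
$$\operatorname{Re}S_r(\omega)=\sum_j|r|^{|j|}\cos(j\phi)\,\Gamma_je^{\mathrm ij\omega}.$$
This is the average of the Poisson integrals of $S$ at $\omega+\phi$ and $\omega-\phi$, interpreted as boundary values when $|r|=1$. Hence $\operatorname{Re}S_r\succeq\kappa^{-1}I$ on the whole closed unit disc.

On $|r|\le\rho^{-1/2}$, the map $r\mapsto S_r$ is holomorphic, bounded, and Lipschitz, with constants depending only on $\kappa,\rho$. We can therefore choose $r_0\in(1,\rho^{-1/2})$ such that $\operatorname{Re}S_r\succeq(2\kappa)^{-1}I$ for $|r|\le r_0$. Proposition 1(a) and Cauchy's estimate give
$$F(S_r)=\sum_{j\ge0}f_jr^j,\qquad|f_j|\le Cd\,r_0^{-j},\qquad\sum_{j\ge0}f_j=\mathcal I.$$

The characteristic function of the Cauchy law gives
$$\mathbb E_r\,r^{j-L}=e^{-\delta(j-L)-\delta|j-L|}.$$
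This equals $1$ for $j\le L$ and lies in $(0,1)$ for $j>L$. The error is thus at most $\sum_{j>L}|f_j|\le Cd\,r_0^{-L}$. □

## Appendix D. Proof of Proposition 4

For a symbol $a$, let $|a|_\rho=\sum_j\rho^{-|j|}\|a_j\|$. This is a Banach algebra norm.

Call a source a *test source* if it has the following form. First, $Y_t=X_t+W_t$, where $\mathbf X,\mathbf W,\mathbf Z$ are independent and $\mathbf W,\mathbf Z$ are standard white noises. Second, in some orthonormal basis, the coordinates of $\mathbf X$ are independent Gaussian processes with spectra $1+a^{(i)}$, where $a^{(i)}\ge0$ is an even trigonometric polynomial with $|a^{(i)}|_\rho\le1/4$.

The eigenvalues of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ lie in $(0.38,2.62)$. A test source therefore has $S\succeq0.38I$ and $\|\Gamma_j\|\le3.2\rho^{|j|}$, so it satisfies Assumption 1 with a margin. Its DIR is the entropy rate of $\mathbf Y$ minus that of $\mathbf W$. By the Kolmogorov–Szegő formula,
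$$\mathcal I=\frac d2\log2+\frac12\sum_{i=1}^d\int\log\big(1+a^{(i)}/2\big).\tag{A3}$$

**Part (a).** Compare the source with all $a^{(i)}=0$ to the source with all $a^{(i)}=1/(4\sqrt{nd})$. Both are i.i.d. The divergence of the second law of $U^n$ from the first is at most $1/64$, and their rates differ by at least $\sqrt{d/n}/20$. Le Cam's two-point bound [24] proves the claim.

**Part (b).** We first show that a finite maximum Markov order does not help.

**Lemma A3.** *The minimax risk over the test sources is at most $R_n(\mathcal P_d^{\rm fin})$.*

**Proof.** In the basis above, $(\mathbf X,\mathbf Y)$ splits into independent scalar pairs. A pair whose input has spectrum $\sigma=1+a^{(i)}$ has inverse spectral density
$$K=\begin{pmatrix}1+1/\sigma&-1\\-1&1\end{pmatrix}.$$
By Neumann series, both $1+1/\sigma$ and its reciprocal have finite $|\cdot|_\rho$ norm. Let $q$ and $q'$ be their respective Fourier partial sums, and set
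$$K'=\begin{pmatrix}q&-qq'\\-qq'&1\end{pmatrix}.$$
As the degree grows, $K'\to K$ and hence $K'^{-1}\to K^{-1}$ in $|\cdot|_\rho$. The sources built from the matrices $K'$ thus eventually satisfy Assumption 1.

Their scalar marginals have inverse spectra $q-q^2q'^2$ and $1-qq'^2$. Every subset of the three processes therefore has a trigonometric polynomial as its inverse spectral density. By the Fejér–Riesz factorization, each subset is an autoregression of finite order. The approximating sources thus belong to $\mathcal P_d^{\rm fin}$.

Their laws of $U^n$ converge in total variation to that of the test source, and their rates converge by continuity of $F$. Any estimator can be clipped to $[0,Cd]$ without increasing its risk on $\mathcal P_d$. The risk bound of the clipped estimator then passes to the limit. □

It remains to bound from below the worst-case root-mean-square error $R$ of an arbitrary estimator $\hat{\mathcal I}$ on the test sources. We may assume $R<\infty$. Set
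$$A=40000,\qquad C_\rho=9+\log(1/\rho),\qquad y=\frac{d\log d}{4AC_\rho\,n}.$$
If $y<1$, part (a) already gives the result. Assume $y\ge1$, which forces $d\ge2$, and choose
$$k=\lceil y\rceil,\qquad p=\lceil An/d\rceil,\qquad m=\lfloor d/2\rfloor,\qquad\tau=\rho^p/4.$$
Using $n\ge d$, $k\le2y$, and $p\le2An/d$, we have
$$n/p\le d/A,\qquad2k\le d/A,\qquad C_\rho\,pk\le\log d.\tag{A4}$$

**Step 1: Spectral peaks.** Let $f_p(\omega)=|p^{-1}\sum_{j=0}^{p-1}e^{\mathrm ij\omega}|^2$ be the Fejér kernel normalized to height one, and put
$$g_\theta(\omega)=\tfrac12\big[f_p(\omega-\theta)+f_p(\omega+\theta)\big].$$
The Fourier coefficients of $g_\theta$ are $p^{-1}(1-|j|/p)_+\cos(j\theta)$. Hence $0\le g_\theta\le1$, $\int g_\theta=1/p$, and $|\tau g_\theta|_\rho\le1/4$. If $\theta$ is uniform on $[0,2\pi)$, then $\mathbb Eg_\theta\equiv1/p$.

Also $p\int g_\theta^2\ge\frac p2\int f_p^2\ge\frac13$. Jensen's inequality for the density $pg_\theta$ gives
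$$\int g_\theta^k\ge3^{1-k}/p.\tag{A5}$$

**Step 2: Peak heights.** Define the signed measure
$$\nu=2^{1-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{j\tau/k}=\nu_+-\nu_-,$$
where $\delta_x$ is the unit mass at $x$. Both $\nu_+$ and $\nu_-$ are probability measures on $[0,\tau]$. Put $\alpha=2^{1-k}k!\,(\tau/k)^k$, so that $\alpha\ge(\tau/2e)^k$.

By the mean value theorem for finite differences, every smooth real $f$ satisfies $\int f\,d\nu=\alpha f^{(k)}(t)/k!$ for some $t\in[0,\tau]$. The moments $\nu_j=\int t^jd\nu$ therefore vanish for $j<k$, and
$$\sum_{j\ge k}|\nu_j|\le\alpha\sum_{j\ge k}\binom jk\tau^{j-k}=\frac{\alpha}{(1-\tau)^{k+1}}\le2^{k+1}\alpha.\tag{A6}$$

Let $\psi_\theta(t)=\frac12\int\log(1+tg_\theta/2)$. Its $k$-th derivative is
$$\psi_\theta^{(k)}(t)=(-1)^{k-1}\frac{(k-1)!}2\int\Big(\frac{g_\theta}{2+tg_\theta}\Big)^k,$$
whose sign does not depend on $t$ or $\theta$. By (A5),
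$$\gamma:=\Big|\mathbb E_\theta\int\psi_\theta\,d\nu\Big|\ge\frac\alpha{2k}\cdot\frac{3^{-k}\,3^{1-k}}p\ge\frac\alpha{18^kp}.\tag{A7}$$

**Step 3: A chain of priors.** Draw a uniformly random orthonormal system $u_1,\dots,u_m$ in $\mathbb R^d$ and independent uniform angles $\theta_1,\dots,\theta_m$. Give $\mathbf X$ the spectrum
$$I+\sum_{i=1}^mt_i\,g_{\theta_i}(\omega)\,u_iu_i^\top.$$
Under the prior $\pi_b$, where $0\le b\le m$, the heights are independent, with $t_i\sim\nu_+$ for $i\le b$ and $t_i\sim\nu_-$ for $i>b$. Every realization is a test source. By (A3),
$$\big|\mathbb E_{\pi_m}\mathcal I-\mathbb E_{\pi_0}\mathcal I\big|=m\gamma.\tag{A8}$$

**Step 4: Changing one peak.** To compare $\pi_b$ and $\pi_{b-1}$, condition on all parameters with index $i\ne b$. Then $u_b$ is uniform on the unit sphere of a subspace of dimension $d'=d-m+1>d/2$.

Let $P_0$ be the test source obtained by setting $t_b=0$. Under $P_0$, the projection of $\mathbf X$ onto this subspace is white and independent of its remaining coordinates. Let $\mathcal L_t$ be the likelihood ratio of $U^n$ with respect to $P_0$ when $t_b=t$, averaged over $u_b$ and $\theta_b$.

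If $H,H'\succeq0$ have norms below one, the likelihood ratios of $\mathcal N(0,I+H)$ and $\mathcal N(0,I+H')$ have inner product $\det(I-HH')^{-1/2}$ under $\mathcal N(0,I)$. Here $H=t\,\mathsf T_\theta\otimes uu^\top$, where $\mathsf T_\theta$ is the $n\times n$ Toeplitz matrix of $g_\theta$. With independent copies $(u,\theta)$ and $(u',\theta')$, we obtain
$$\mathbb E_{P_0}[\mathcal L_t\mathcal L_{t'}]=\mathbb E\prod_{i=1}^n\big(1-tt'\lambda_i\langle u,u'\rangle^2\big)^{-1/2}=:\sum_{j\ge0}c_j(tt')^j,\tag{A9}$$
where $\lambda_i\in[0,1]$ are the eigenvalues of $\mathsf T_\theta\mathsf T_{\theta'}$.

Put $V=\sum_i\lambda_i$. We have $0\preceq\mathsf T_\theta\preceq I$, $\operatorname{tr}\mathsf T_\theta=n/p$, and $\mathbb E\mathsf T_\theta=I/p$. Hence
$$V\le n/p\le d',\qquad\mathbb EV=n/p^2.$$
Expanding logarithms shows that $\prod_i(1-x\lambda_i)^{-1/2}$ is dominated coefficientwise by $(1-x)^{-V/2}$. Moreover,
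$$\mathbb E\langle u,u'\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{d'+2i}.$$
Consequently, for $j\ge k$,
$$0\le c_j\le\mathbb E\prod_{i=0}^{j-1}\frac{V+2i}{d'+2i}\le\frac{2n}{p^2d}\Big(\frac4A\Big)^{k-1}.$$
In the last step we took the expectation of the factor $i=0$, bounded the next $k-1$ factors by (A4), and bounded the rest by one.

Let $\mathcal D=\int\mathcal L_t\,\nu(dt)$. Then $\mathbb E_{P_0}\mathcal D=0$, and $\mathbb E_{P_0}\mathcal D^2=\sum_{j\ge k}c_j\nu_j^2$ by (A9). Using (A6),
$$\big(\mathbb E_{P_0}\mathcal D^2\big)^{1/2}\le\chi:=\frac{2^{k+1}\alpha}{100^{k-1}p}\sqrt{\frac{2n}d}.\tag{A10}$$
The conditional means of $\hat{\mathcal I}$ under $\pi_b$ and $\pi_{b-1}$ thus differ by
$$\big|\mathbb E_{P_0}[\hat{\mathcal I}\,\mathcal D]\big|=\big|\mathbb E_{P_0}[(\hat{\mathcal I}-\mathcal I(P_0))\,\mathcal D]\big|\le R\chi.$$
This uses the risk at the single source $P_0$, so no concentration of $\mathcal I$ under the priors is needed.

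**Step 5: Conclusion.** Average over the conditioning and sum over $b$. The bias under each of $\pi_0$ and $\pi_m$ is at most $R$, so (A8) gives $m\gamma\le2R+mR\chi$. Therefore
$$R\ge\min\Big\{\frac{m\gamma}4,\ \frac\gamma{2\chi}\Big\}.$$
From (A7) and (A10),
$$\frac\gamma\chi\ge\frac{(100/36)^k}{200\sqrt2}\sqrt{\frac dn}\ge\frac{e^k}{300}\sqrt{\frac dn}.$$
From (A7), $m\ge d/3$, and (A4),
$$m\gamma e^{-k}\ge\frac d{3p}\Big(\frac{\rho^p}{144e^2}\Big)^k\ge d\,e^{-C_\rho pk}\ge1.$$
Thus $R\ge e^k\sqrt{d/n}/600$. Since $e^k\ge d^{\,d/(4AC_\rho n)}$, Lemma A3 completes the proof. □

## Appendix E. Proofs of Theorems 1 and 2 and Corollary 1

The lower bounds in both theorems follow from Proposition 4. We prove the upper bounds.

**Theorem 1.** For a first-order Gaussian Markov source, $\Gamma_j=(\Gamma_1\Gamma_0^{-1})^j\Gamma_0$ for $j\ge0$. Hence $\mathcal M(S_{1,1})=S$. At $s=S_{1,1}$, all inverses in the definition of $\mathcal M$ are bounded by $C$. For example,
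$$(I-e^{\mathrm i\omega}\Gamma_1\Gamma_0^{-1})^{-1}=\sum_{j\ge0}e^{\mathrm ij\omega}\Gamma_j\Gamma_0^{-1}.$$
They remain bounded on a ball of radius $\varepsilon(\kappa,\rho)$ about $S_{1,1}$. On this ball, $\mathcal M$ is holomorphic, and $D\mathcal M(s)[e]$ is a sum of a fixed number of terms $Pe_jQ$ with $\|P\|_\infty,\|Q\|_\infty\le C$. It follows that
$$\|\mathcal M(s)-S\|_\infty\le C\varepsilon,\qquad\|D\mathcal M(s)[e]\|_2\le C\|e\|_2.$$

Reduce $\varepsilon$ so that $C\varepsilon<\varepsilon_0$, and note that $\mathcal M(\zeta s)=\zeta\mathcal M(s)$. By Proposition 1, $F\circ\mathcal M$ is scale invariant, is bounded by $Cd$ on the ball, and satisfies the required derivative bound. For $n\ge Cd$, the cutoff in $[F\circ\mathcal M]$ is inactive on the ball. Proposition 2 with $\Lambda=3$ proves the theorem. □

**Theorem 2.** Take $\varepsilon=\varepsilon_0/2$ in Proposition 2, with $B$ the constant in (8). In (6), choose $C_1=3/c_*$ and $C_2=2/\log r_0$, so that $\rho^L\le r_0^{-L}\le n^{-2}$. For $n\ge Cd$ with $C$ large, we have $n\ge n_*$, $\delta\le1$, $L\le\ell$, and
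$$\Lambda\le1+2/\delta\le c_*n/d,\qquad\|S_r-S_{r,L}\|_\infty\le C\rho^L<\varepsilon_0/2.$$

By Propositions 1 and 3, the functional $G=[F]$ satisfies the conditions of Proposition 2 for every realization of $r$. In addition, (8) gives $|F(S_{r,L})-F(S_r)|\le Cd\rho^L$. Minkowski's inequality over $r$ and Proposition 3 now yield
$$\big(\mathbb E|\hat{\mathcal I}-\mathcal I|^2\big)^{1/2}\le Ce^{\delta L}\Big(\sqrt{d/n}+d\rho^L\Big)+Cd\,r_0^{-L}\le Ce^{\delta L}\sqrt{d/n}.$$
Finally,
$$\delta L\le C\,\frac dn\Big(\log d+\log\frac nd\Big)\le C\,\frac{d\log d}n+C.\qquad\square$$

**Corollary 1.** The Markov statement follows from Theorem 1 and Proposition 4(a). For the other classes, put $z=d\log d/n$ and $E=\epsilon^2\log d$. Fix the constants $c\le1$ and $C$ of Proposition 4(b) and Theorem 2.

Suppose $z\le c'\log(1+E)$ for a small constant $c'$. Then $n\ge d/c'$, so Theorem 2 applies. If $2Cc'\le1/2$, the inequality $\sqrt{1+E}\,\log(1+E)\le E$ gives
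$$R_n(\mathcal P_d)^2\le\frac{C^2ze^{2Cz}}{\log d}\le C^2c'\epsilon^2.$$
This is at most $\epsilon^2$ for small $c'$, which proves sufficiency.

Conversely, suppose $R_n(\mathcal P_d^{\rm fin})\le\epsilon$. The risk is non-increasing in $n$, and $R_d(\mathcal P_d^{\rm fin})\ge cd^c>1$ for $d\ge d_0$. Hence $n>d$, and Proposition 4(b) gives $c^2ze^{2cz}\le E$. Since $e^{2cz}-1\le2cz\,e^{2cz}$,
$$z\le\frac1{2c}\log\Big(1+\frac{2E}c\Big)\le\frac1{c^2}\log(1+E).$$
This proves necessity. □
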